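\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\RLS}{\mathrm{RLS}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\LeadingOnes}{\textsc{LeadingOnes}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OptA}{T_{\mathrm{Opt}_{n/2}}}
\newcommand{\OptB}{T_{\mathrm{Opt}_{n/2\to n}}}

\begin{document}
\title{A Simple Runtime Analysis of a Reinforcement Learning Hyper-Heuristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple Runtime Analysis of RLHH}
\institute{}
\maketitle

\begin{abstract}
Selection hyper-heuristics (HHs) use the feedback gathered during a run to decide which low-level heuristic to apply next. The Reinforcement Learning Hyper-heuristic (RLHH) does so through weights that rise after successes and fall after failures. Oliveto, Wang, Wu and Xu recently showed that, with the operators $\RLS_1$ and $\RLS_2$ and suitable parameters, RLHH optimises \LeadingOnes{} in expected time $\frac{1+\ln 2}{4}n^2+o(n^2)$, which is optimal for these operators. Their analysis follows the two weights through a sequence of regimes, using eight lemmata and several martingale inequalities. In this paper we give a short, self-contained proof of the same theorem. It needs no concentration or maximal inequality and rests on one estimate, a bound on the reciprocal of the total weight summed over time. The proof also covers a wider range of parameter values.

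\keywords{Hyper-heuristics \and Reinforcement Learning \and Runtime Analysis \and Drift Analysis}
\end{abstract}

\section{Introduction}
Selection hyper-heuristics (HHs) postpone the choice of a search heuristic until the optimisation is under way~\cite{Burke2013}. They are given a set of low-level heuristics, a {\it learning mechanism} that picks one of them in each step, and a rule for accepting the resulting solution. A good learning mechanism should find the heuristic that currently works best, and should abandon it when another one becomes better.

Runtime analyses are available for both the acceptance rule and the learning mechanism. Switching between elitist and non-elitist acceptance provably helps to leave certain local optima~\cite{LOW2023}. For learning mechanisms the usual test case is \LeadingOnes, where the best number of bits to flip decreases during the run. Lissovoi, Oliveto and Warwicker~\cite{LOW2020} showed that the best expected runtime attainable with one-bit and two-bit flips is $\frac{1+\ln2}{4}n^2+O(n)\approx0.42329n^2$, and that the Generalised Random Gradient HH attains it up to lower order terms. The same is true of a variant that adjusts its own learning period~\cite{DOW2026}.

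Less is known about mechanisms that keep a score for each heuristic. Doerr, Doerr and Yang~\cite{DDY2016} designed one that performs optimally on \textsc{OneMax}. For the Reinforcement Learning HH (RLHH)~\cite{N2003}, which uses additive rewards and penalties, Alanazi and Lehre~\cite{AL2016} identified settings in which it behaves like uniform random selection. The first positive result is due to Oliveto, Wang, Wu and Xu~\cite[Theorem~8]{OWWX2026}: with a reward slightly larger than $n$ times the penalty, RLHH achieves the optimal leading constant for \LeadingOnes.

The argument of~\cite{OWWX2026}, the only one we know of, is given there as eight lemmata with proof outlines, the full proofs being omitted for space. It shows that the weight of the two-bit operator is not overtaken early, that it climbs to its upper bound through stages of growing length, and that it then stays large. For the second half of the run it shows that one of the weights hits a boundary, and treats the two possibilities separately. Doob's and Freedman's inequalities are applied repeatedly to show that these regimes persist.

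In this paper we prove the theorem without showing that any weight reaches a boundary or stays large. An operator of weight $w$ is selected with probability $w/S_t$, where $S_t$ is the total weight at step $t$. Hence operators of small weight are rarely used, provided that $\sum_t 1/S_t$ is small. One drift calculation bounds the expectation of this sum (Lemma~\ref{lem:clock}). In the first half of the run, the bound implies that the one-bit operator has too little opportunity to gain weight. In the second half we only need to balance the accounts: the penalties cannot exceed the rewards plus the initial weight, so there are at most about $n$ failures per success. The exceptions are failures whose penalty is cut off at the minimum weight, and the same lemma shows that these are rare.

Several ingredients come from earlier work. From~\cite{OWWX2026} we keep the division into two phases, the drift of the weight of the one-bit operator, and the aim of holding this weight below roughly $\sqrt n$ in the first phase. Lemma~\ref{lem:levels} is a form of the well-known fact that each fitness level of \LeadingOnes{} is visited with probability $1/2$~\cite{BDN2010,DK2021}. The sum $\sum_t1/S_t$ is suggested by Athreya and Karlin's embedding of urn schemes in continuous time~\cite{AK1968,Pemantle2007}, in which a draw takes mean time $1/S_t$. Comparing the growth rates of weights is also familiar from the study of Erev--Roth learning~\cite{Beggs2005}. No result of these papers is assumed below.

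\section{Preliminaries}
This section describes the algorithm and the benchmark function, and then fixes our tools and notation.

\subsection{Algorithm}
Algorithm~\ref{alg:RLHH} shows RLHH with the heuristic set $\{\RLS_1,\RLS_2\}$, where $\RLS_j$ flips a uniformly random set of exactly $j$ bits.

\begin{algorithm}[t]
\caption{RLHH with two operators \cite{N2003,AL2016,OWWX2026}}
\label{alg:RLHH}
\begin{algorithmic}[1]
\State Choose $s\in\{0,1\}^n$ uniformly at random; $w_1\gets w$; $w_2\gets w$
\While{$s$ is not optimal}
  \State Select $j\in\{1,2\}$ with probability $w_j/(w_1+w_2)$
  \State $s'\gets\RLS_j(s)$
  \If{$f(s')>f(s)$} \Comment{success}
    \State $s\gets s'$; $w_j\gets\min(w_j+\alpha,w_{\max})$
  \Else \Comment{failure}
    \State $w_j\gets\max(w_j-\beta,w_{\min})$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

We assume throughout that the parameters satisfy
\begin{equation}\label{eq:par}
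\begin{gathered}
\alpha=1+1/\log n,\qquad \beta=1/n,\qquad w_{\min}=1,\qquad 1\le w\le\log n,\\
w_{\max}=\omega(n/\log^2n),\qquad w_{\max}=o(n),
\end{gathered}
\end{equation}
where $\log$ has any fixed base greater than one. The setting of~\cite{OWWX2026} is the special case $w=\log n$ and $w_{\max}=n/\log^{1+\gamma}n$ with a constant $0<\gamma<1$.

\subsection{Benchmark Function}
The fitness function $f$ is \LeadingOnes,
\[
\LO(s)=\sum_{i=1}^n\prod_{k=1}^i s_k ,
\]
the length of the longest prefix of $s$ that consists of ones. Its only maximum is the all-ones string. A mutation improves a string of fitness $i<n$ exactly when it flips bit $i+1$ and no earlier bit.

\subsection{Mathematical Tools}
The {\it drift} of a process $(X_t)$ at step $t$ is $\E[X_{t+1}-X_t\mid\F_t]$. Besides Markov's inequality and the mean of a geometric waiting time, we use only the standard fact that drifts can be summed up to a stopping time.

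\begin{theorem}[Dynkin's Formula]\label{thm:sum}
Let $(X_t)_{t\ge0}$ be adapted to a filtration $(\F_t)_{t\ge0}$ and have uniformly bounded increments. If $\sigma$ is a stopping time with $\E[\sigma]<\infty$, then
\[
\E[X_\sigma-X_0]=\E\Big[\sum_{t<\sigma}\E[X_{t+1}-X_t\mid\F_t]\Big].
\]
\end{theorem}
\begin{proof}
Write $X_\sigma-X_0=\sum_{t\ge0}\mathbf 1_{\{t<\sigma\}}(X_{t+1}-X_t)$, take expectations term by term (Fubini's theorem), and use $\{t<\sigma\}\in\F_t$. \qed
\end{proof}
In particular, the expected number of steps of a given kind is the expected sum of their conditional probabilities.

\subsection{Notation}
We abbreviate $L=\log n$ and $W=w_{\max}$, and take $n$ to be sufficiently large. In particular, $\alpha\le2\le W$. The fitness and the weights after $t$ steps are $i_t$, $w_1^{(t)}$ and $w_2^{(t)}$, and $\F_t$ is the history up to that time. We drop the superscripts when considering a single step. The runtime $T$ is the first $t$ with $i_t=n$; counting the evaluation of the initial string would add one. Finally, we set
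\[
S_t=w_1^{(t)}+w_2^{(t)}\qquad\text{and}\qquad U_t=\sum_{r<t}\frac1{S_r}.
\]

\section{RLHH has Optimal Runtime for \LeadingOnes}
At fitness $i<n$ the success probabilities of $\RLS_1$ and $\RLS_2$ are
\[
P_1(i)=\frac1n\qquad\text{and}\qquad
P_2(i)=\frac{n-i-1}{\binom n2}=\frac1n\Big(2-\frac{2i}{n-1}\Big).
\]
Thus $P_2(i)\ge P_1(i)$ on the levels $i<n/2$, which form Phase~1, and $P_2(i)<P_1(i)$ on the levels $n/2\le i<n$, which form Phase~2. Let $T_1$ and $T_2$ be the numbers of steps in the two phases, so that $T=T_1+T_2$. We compare them with
\begin{equation}\label{eq:opt}
\OptA=\sum_{i<n/2}\frac1{2P_2(i)}\qquad\text{and}\qquad
\OptB=\sum_{n/2\le i<n}\frac1{2P_1(i)}=\frac n2\Big\lfloor\frac n2\Big\rfloor .
\end{equation}
Since each level is visited with probability $1/2$ (see the proof of Lemma~\ref{lem:levels}), these are the expected lengths of the phases when only the better operator is used.

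Two crude bounds will be useful. Every step selects $\RLS_1$ and succeeds with probability at least $1/(2Wn)$, so $\E[T]\le2Wn^2$. Hence Theorem~\ref{thm:sum} applies to all stopping times $\sigma\le T$. In Phase~1 every step succeeds with probability at least $1/n$. So from any state of fitness $i<n/2$, whatever the weights, the expected time to finish Phase~1 is at most
\begin{equation}\label{eq:crude}
n\,(n/2-i+1)\le n^2 .
\end{equation}
The next two subsections treat the two phases, and the third adds up the results.

\subsection{Dominance of $\RLS_2$ in Phase 1}
We begin with two lemmata, both of which will be used again in Phase~2. The first accounts for the steps that apply the better operator, and also gives the lower bounds on the runtime.

\begin{lemma}\label{lem:levels}
Let $N_j(i)$ be the number of steps in which RLHH applies $\RLS_j$ at fitness $i$. For every $0\le i<n$, the expected number of successes at fitness $i$ is
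\begin{equation}\label{eq:levels}
P_1(i)\,\E[N_1(i)]+P_2(i)\,\E[N_2(i)]=\frac12 .
\end{equation}
Consequently, $\E[T_1]\ge\OptA$ and $\E[T_2]\ge\OptB$, and the expected number of $\RLS_2$ steps in Phase~1 is at most $\OptA$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:sum}, the left-hand side of~\eqref{eq:levels} is the expected number of successes at fitness $i$. There is one such success if level $i$ is visited, and none otherwise.

Fix, for every step, the random number used to select the operator and the positions that each operator would flip. Pair the initial strings that differ only in bit $i+1$. While the fitness is below $i$, this bit has no influence on whether a step succeeds. So the two runs of a pair have the same weights and make the same moves until their first $i$ bits are all ones. At that time the strings still differ only in bit $i+1$. Hence exactly one of the two runs visits level $i$, which proves~\eqref{eq:levels}.

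For the consequences, divide~\eqref{eq:levels} by $\max\{P_1(i),P_2(i)\}$ and sum over the levels of the phase. \qed
\end{proof}

The second lemma is the main estimate. If an operator earns more than it loses on average, then the logarithm of its weight has a drift proportional to $1/S_t$. The logarithm can grow by at most $\ln W$, and this limits $U_t$. The argument fails when the weight is close to $W$, but then $1/S_t$ is small anyway. We shift the weight before taking the logarithm, so that the drift is positive for small weights too.

\begin{lemma}\label{lem:clock}
Let $j\in\{1,2\}$, and let $0<\epsilon\le1$, possibly depending on $n$. If $\sigma\le T$ is a stopping time such that $\alpha P_j(i_t)\ge(1+\epsilon)/n$ for all $t<\sigma$, then
\[
\E[U_\sigma]\le\frac{18}{\epsilon^2}\Big(n\ln W+\frac{2\,\E[\sigma]}{W}\Big).
\]
\end{lemma}
\begin{proof}
Let $X_t=\ln(w_j^{(t)}+6/\epsilon)$. We claim that for $t<\sigma$,
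\begin{equation}\label{eq:drift}
\E[X_{t+1}-X_t\mid\F_t]\ge\frac{\epsilon^2}{18nS_t}-\frac2{nW}.
\end{equation}
Since $X_\sigma-X_0\le\ln W$, the lemma then follows from Theorem~\ref{thm:sum}.

Put $x=w_j+6/\epsilon$. A failure of $\RLS_j$ decreases $X_t$ by at most $\ln\frac{x}{x-\beta}\le\frac{1}{n(x-1)}$. If $w_j>W-2$, this is at most $1/(nW)$. Moreover $S_t\ge W/2$, so the right-hand side of~\eqref{eq:drift} is at most $-1/(nW)$, and the claim holds.

If $w_j\le W-2$, a success of $\RLS_j$ earns the full reward and increases $X_t$ by $\ln\frac{x+\alpha}{x}\ge\frac{\alpha}{x+2}$. Given that $\RLS_j$ is selected, the expected change is thus at least
\[
\frac{1+\epsilon}{n(x+2)}-\frac1{n(x-1)}
=\frac1{n(x+2)}\Big(\epsilon-\frac3{x-1}\Big)
\ge\frac{\epsilon^2}{18nw_j},
\]
where we used $x-1\ge6/\epsilon$ and $x+2\le9w_j/\epsilon$. Multiplying by the selection probability $w_j/S_t$ gives~\eqref{eq:drift}. \qed
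\end{proof}

We apply Lemma~\ref{lem:clock} to $\RLS_2$ to see that $U_t$ stays $o(nL^2)$ in expectation for almost all of Phase~1. The logarithm of $w_1$ grows at a rate of only $O(1/(nL))$ per unit of $U_t$, so $w_1$ is unlikely to reach $\sqrt n$.

\begin{theorem}\label{thm:phase1}
For RLHH on \LeadingOnes{} with parameters satisfying~\eqref{eq:par},
\[
\E[T_1]=\OptA+o(n^2).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:levels} gives the lower bound. For the upper bound, fix a constant $0<\epsilon<1$ and let $\sigma\le T_1$ be the first time $t$ at which
\[
w_1^{(t)}\ge\sqrt n\qquad\text{or}\qquad i_t>(1-\epsilon)(n-1)/2 .
\]
For $t<\sigma$ we have $P_2(i_t)\ge(1+\epsilon)/n$, and $\E[\sigma]\le n^2$ by~\eqref{eq:crude}. Since $W=\omega(n/L^2)$, Lemma~\ref{lem:clock} with $j=2$ yields
\begin{equation}\label{eq:U}
\E[U_\sigma]=O(nL+n^2/W)=o(nL^2).
\end{equation}

Suppose that $\RLS_1$ is selected. Without the bounds on the weights, the expected change of $w_1$ would be $\frac\alpha n-(1-\frac1n)\beta=\frac1{nL}+\frac1{n^2}\le\frac2{nL}$. The bound $W$ can only reduce it. The bound $w_{\min}$ adds at most $1/n$, and only when $w_1<2$, so it adds at most $2/(nw_1)$. Therefore
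\[
\E[w_1^{(t+1)}-w_1^{(t)}\mid\F_t]\le\frac{w_1}{S_t}\Big(\frac2{nL}+\frac2{nw_1}\Big)=\frac{2(w_1+L)}{nLS_t}.
\]
By concavity of the logarithm, the non-negative process $Y_t=\ln(w_1^{(t)}+L)$ has drift at most $2/(nLS_t)$. Markov's inequality, Theorem~\ref{thm:sum} and~\eqref{eq:U} now give
\begin{equation}\label{eq:bad}
\Pr\big(w_1^{(\sigma)}\ge\sqrt n\big)\le\frac{\E[Y_\sigma]}{\ln\sqrt n}
\le\frac{\ln(2L)+2\,\E[U_\sigma]/(nL)}{\ln\sqrt n}=o(1).
\end{equation}

Every step of Phase~1 belongs to at least one of the following three groups.
\begin{enumerate}
\item Steps that apply $\RLS_2$. By Lemma~\ref{lem:levels}, their expected number is at most $\OptA$.
\item Steps $t<\sigma$ that apply $\RLS_1$. This operator is then selected with probability at most $\sqrt n/S_t$, so their expected number is at most $\sqrt n\,\E[U_\sigma]=o(n^2)$.
\item Steps $t\ge\sigma$. We apply~\eqref{eq:crude} at time $\sigma$. If $w_1^{(\sigma)}<\sqrt n$, then $i_\sigma>(1-\epsilon)(n-1)/2$, and at most $\epsilon n^2$ steps of Phase~1 remain in expectation. Otherwise at most $n^2$ remain in expectation. By~\eqref{eq:bad}, $\E[T_1-\sigma]\le\epsilon n^2+o(n^2)$.
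\end{enumerate}
Hence $\E[T_1]\le\OptA+\epsilon n^2+o(n^2)$. As $\epsilon$ was arbitrary, the theorem follows. \qed
\end{proof}

\subsection{Matching $\RLS_1$ in Phase 2}
In Phase~2 we do not need to know which operator is being applied. One reward pays for $\alpha/\beta=(1+o(1))n$ penalties, which is asymptotically the time that $\RLS_1$ needs for one success. The weight carried over from Phase~1 pays for only $o(n^2)$ more.

\begin{theorem}\label{thm:phase2}
For RLHH on \LeadingOnes{} with parameters satisfying~\eqref{eq:par},
\[
\E[T_2]=\OptB+o(n^2).
\]
\end{theorem}
\begin{proof}
Again Lemma~\ref{lem:levels} gives the lower bound. Let $G$ be the number of successes in Phase~2, and let $M$ be the number of steps of Phase~2 that select an operator of weight less than $2$. At least $T_2-G-M$ steps of the phase are of neither kind, and each of these decreases the total weight by exactly $1/n$. The total weight starts at no more than $2W$, stays positive, and increases only in successes, by at most $\alpha$ each time. So in every run $(T_2-G-M)/n\le2W+\alpha G$, that is,
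\begin{equation}\label{eq:budget}
T_2\le(\alpha n+1)\,G+2nW+M .
\end{equation}

By Lemma~\ref{lem:levels}, $\E[G]=\frac12\lfloor n/2\rfloor$, so the first term has expectation $\OptB+o(n^2)$. The second term is $o(n^2)$ because $W=o(n)$. For the third, step $t$ selects an operator of weight less than $2$ with probability at most $4/S_t$. As $\alpha P_1(i)=(1+1/L)/n$ on every level, Lemma~\ref{lem:clock} applies with $j=1$, $\epsilon=1/L$ and $\sigma=T$. Together with $\E[T]\le n^2+\E[T_2]$ and $L^2/W=o(1)$, it gives
\[
\E[M]\le4\,\E[U_T]\le72L^2\Big(n\ln W+\frac{2\,\E[T]}W\Big)\le o(n^2)+o(1)\cdot\E[T_2].
\]
Taking expectations in~\eqref{eq:budget}, and recalling that $\E[T_2]$ is finite, we obtain $(1-o(1))\,\E[T_2]\le\OptB+o(n^2)$. Since $\OptB=O(n^2)$, this proves the theorem. \qed
\end{proof}

\subsection{Total Expected Runtime}
Adding the two phases gives Theorem~8 of~\cite{OWWX2026}, for the whole range~\eqref{eq:par}.

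\begin{theorem}\label{thm:total}
Let RLHH use $\{\RLS_1,\RLS_2\}$ with $\alpha=1+1/\log n$, $\beta=1/n$, $w_{\min}=1$, initial weights $w_1^{(0)}=w_2^{(0)}\in[1,\log n]$, and an upper bound $w_{\max}$ that is both $\omega(n/\log^2n)$ and $o(n)$. From a uniformly random initial string, its expected runtime on \LeadingOnes{} is
\[
\E[T]=\OptA+\OptB+o(n^2)=\frac{1+\ln2}{4}\,n^2+o(n^2).
\]
In particular, this holds for initial weights $\log n$ and $w_{\max}=n/\log^{1+\gamma}n$ with any constant $0<\gamma<1$.
\end{theorem}
\begin{proof}
The first equality follows from Theorems~\ref{thm:phase1} and~\ref{thm:phase2}. For the second, \eqref{eq:opt} gives $\OptB=n^2/4+O(n)$ and
\[
\OptA=\frac{n(n-1)}4\sum_{k=\lfloor n/2\rfloor}^{n-1}\frac1k=\frac{\ln2}4\,n^2+O(n).
\]
Their sum is as claimed. \qed
\end{proof}

\section{Conclusion}
We have given an elementary proof of the theorem of Oliveto, Wang, Wu and Xu that RLHH with $\RLS_1$ and $\RLS_2$ has the optimal leading constant for \LeadingOnes. A bound on the expectation of $\sum_t1/S_t$, applied once to each operator, replaces the analysis of the successive regimes of the weights.

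The proof also separates the roles of the parameters. The condition $w_{\max}=\omega(n/\log^2n)$ keeps $\RLS_1$ from catching up in Phase~1, while $w_{\max}=o(n)$ makes the weight inherited by Phase~2 negligible. The initial weights need not grow with $n$.

Our statement does not include the boundary case $\gamma=1$, which performed best in the experiments of~\cite{OWWX2026} and lies outside their theorem as well. There the bound in~\eqref{eq:bad} no longer tends to zero. Larger heuristic sets are another natural direction for future work. They will need a further idea, since the accounting in Phase~2 relies on $\alpha/\beta$ being close to the waiting time of the best operator.

\begin{thebibliography}{13}

\bibitem{AL2016}
Alanazi, F., Lehre, P.K.: Limits to learning in reinforcement learning hyper-heuristics. In: EvoCOP 2016, pp. 170--185. Springer (2016)

\bibitem{AK1968}
Athreya, K.B., Karlin, S.: Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. Annals of Mathematical Statistics \textbf{39}(6), 1801--1817 (1968)

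\bibitem{Beggs2005}
Beggs, A.W.: On the convergence of reinforcement learning. Journal of Economic Theory \textbf{122}(1), 1--36 (2005)

\bibitem{BDN2010}
B\"ottcher, S., Doerr, B., Neumann, F.: Optimal fixed and adaptive mutation rates for the LeadingOnes problem. In: PPSN XI, pp. 1--10. Springer (2010)

\bibitem{Burke2013}
Burke, E.K., Gendreau, M., Hyde, M., Kendall, G., Ochoa, G., \"Ozcan, E., Qu, R.: Hyper-heuristics: a survey of the state of the art. Journal of the Operational Research Society \textbf{64}(12), 1695--1724 (2013)

\bibitem{DDY2016}
Doerr, B., Doerr, C., Yang, J.: $k$-bit mutation with self-adjusting $k$ outperforms standard bit mutation. In: PPSN XIV, pp. 824--834. Springer (2016)

\bibitem{DK2021}
Doerr, B., K\"otzing, T.: Lower bounds from fitness levels made easy. arXiv:2104.03372 (2021)

\bibitem{DOW2026}
Doerr, B., Oliveto, P.S., Warwicker, J.A.: Selection hyper-heuristics can automatically adjust the learning period to optimally solve pseudo-Boolean problems. arXiv:2605.29916 (2026)

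\bibitem{LOW2020}
Lissovoi, A., Oliveto, P.S., Warwicker, J.A.: Simple hyper-heuristics control the neighbourhood size of randomised local search optimally for LeadingOnes. Evolutionary Computation \textbf{28}(3), 437--461 (2020)

\bibitem{LOW2023}
Lissovoi, A., Oliveto, P.S., Warwicker, J.A.: When move acceptance selection hyper-heuristics outperform Metropolis and elitist evolutionary algorithms and when not. Artificial Intelligence \textbf{314}, 103804 (2023)

\bibitem{N2003}
Nareyek, A.: Choosing search heuristics by non-stationary reinforcement learning. In: Metaheuristics: Computer Decision-Making, pp. 523--544. Kluwer (2004)

\bibitem{OWWX2026}
Oliveto, P.S., Wang, Z., Wu, P., Xu, M.: On the runtime analysis of reinforcement learning hyper-heuristics. arXiv:2607.22036 (2026)

\bibitem{Pemantle2007}
Pemantle, R.: A survey of random processes with reinforcement. Probability Surveys \textbf{4}, 1--79 (2007)

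\end{thebibliography}
\end{document}
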